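# Nearly tight lower bounds for randomized methods on non-convex generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov, Gasnikov, Guminov and Dvurechensky motivate small-dimensional relaxation by objectives $F(A^Tx)$, for which products with $A$ and $A^T$ dominate the cost. In this paper we determine, up to logarithmic factors, how far their non-convex rate can be improved when only these products are counted. The objective is an average of known losses $\varphi_i(\langle a_i,x\rangle)$ with $L$-Lipschitz derivatives, $\|a_i\|\le1$ and initial gap $\Delta$. A method makes $N$ passes over the data, with $p$ products of each kind per pass. We prove that every randomized method has worst-case squared gradient norm at least $L\Delta/(pN^2)$, up to a factor polylogarithmic in $pN$. Relaxation over an expanding subspace attains this rate. Under the additional restriction that the second moment matrix of the data has norm at most $1/(pN)$, the original rate is already optimal up to logarithms. The hard problems have dimension nearly linear in $pN$. Their losses depend on $N$ and $p$ and differ from sample to sample.

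**Keywords:** lower complexity bounds, randomized methods, non-convex optimization, generalized linear models, subspace minimization

**AMS classification:** 90C26, 90C60, 68Q17

## 1. Introduction

Auxiliary minimization over a line or a plane was a part of the earliest optimal gradient methods. Nesterov, Gasnikov, Guminov and Dvurechensky [1] returned to this device in their method AGMsDR. Following [2], they point out that such a relaxation is cheap for generalized linear models,
$$f(x)=\frac1m\sum_{i=1}^m\varphi_i(\langle a_i,x\rangle)\to\min_{x\in\mathbb R^n},\qquad A=[a_1,\dots,a_m].\tag{1}$$
Indeed, once $A^T$ has been applied to a basis of a subspace, the restriction of $f$ to that subspace is known explicitly.

For non-convex objectives, AGMsDR decreases the squared norm of the gradient at the rate $O(1/N)$ [1, Theorem 2]. This is optimal for black-box problems [3]. However, the black-box bound says nothing about the setting in which relaxation is cheap. Its hard function is $F(U^Tx)$, with a fixed $F$ and a hidden matrix $U$ with orthonormal columns. A method that knows $F$ and can multiply by $U$ solves this problem with one product.

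In this paper we let the method know all the losses, use random bits and perform unlimited computation. We count only passes over the data, each consisting of $p$ products with $A$ and $p$ products with $A^T$. Suppose that the derivatives $\varphi_i'$ are $L$-Lipschitz, $\|a_i\|\le1$, $AA^T/m\preceq\sigma I$, and $f$ has bounded sublevel sets and initial gap at most $\Delta$. We prove that the best dimension-free guarantee for $\|\nabla f\|^2$ after $N\ge4$ passes is
$$\frac{L\Delta}{N}\min\Big\{\sigma,\frac1{pN}\Big\},\tag{2}$$
up to a factor polylogarithmic in $pN$. The guarantee of AGMsDR is of order $L\Delta\sigma/N$. So, up to logarithms, it can be improved by the factor $\max\{1,\sigma pN\}$ and no further. For $\sigma=p=1$, an $\varepsilon$-stationary point costs $\sqrt{L\Delta}/\varepsilon$ products up to logarithms, with or without randomization.

The contribution is the lower bound. The difficulty is that (2) requires a data matrix whose significant part has rank about $pN$. Random products with such a matrix are correlated with all of its significant directions, so these directions cannot be hidden by increasing the dimension. We therefore take a data matrix that is independent of the solution, and hide the solution in the relation between the matrix and the losses.

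**Related work.** Deterministic lower bounds for convex problems with a matrix-vector oracle are given in [4, 5, 6]. The methods of [7, 8] show that a bound on the Frobenius norm reduces the number of products for convex and convex-concave problems. The closest randomized lower bounds known to us concern linear regression [8, 9] and eigenvectors [10]. Quadratic objectives cannot yield (2), since for them a Krylov method removes the leading eigenvalues and reaches $O(L\Delta/N^3)$. To our knowledge, no lower bound of order (2) was known for randomized methods.

The upper bound combines known arguments. We use the trace argument of Peng, Tang and Jia [11], who adapt the subspace scheme of [12] to derivative-free optimization, and the randomized range finder of [13].

The lower bound also borrows several ideas. Revealing one hidden vector per step follows [3, 14]. Hidden paths with several scales appear in the black-box bounds of [15], and our schedule resembles the checkpointing of [16]. The losses combine random Fourier features [17] with a wavelet representation by ridge functions, as in [18]. Hiding a vector through its Gaussian projections modulo a period is the idea of continuous learning with errors [19]. The final step uses Gaussian conditioning [20] and a truncated likelihood ratio, as in [10]. No computational hardness assumption is needed.

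The paper is organized as follows. Section 2 defines the model and proves the upper bound. Section 3 constructs a function whose near-stationary points reveal the last of a sequence of hidden vectors. Section 4 approximates this function by a model of the form (1). Section 5 proves the lower bound and applies it to methods with small-dimensional relaxation.

**Notation.** By $\|\cdot\|$ we denote the Euclidean norm of a vector and the spectral norm of a matrix. We write $(s)_+=\max\{s,0\}$ and $\hat\theta(\xi)=\int\theta(t)e^{-\mathrm i\xi t}dt$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 2. Relaxation over an expanding subspace

Let $S=AA^T/m$. For $L,\Delta>0$ and $\sigma\in(0,1]$, the class $\mathcal P(L,\Delta,\sigma)$ consists of all problems (1), with any $m$ and $n$, such that

1. every $\varphi_i'$ is $L$-Lipschitz;
2. $\|a_i\|\le1$ for all $i$, and $S\preceq\sigma I$;
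3. $f$ has bounded sublevel sets, and $f(0)-\min f\le\Delta$.

Since $\operatorname{tr}S\le1$, the value $\sigma=1$ imposes no extra restriction.

A *method* receives the parameters, the dimensions and all the losses. In one *pass* it submits $p$ pairs $(x,y)\in\mathbb R^n\times\mathbb R^m$ and receives $A^Tx$ and $Ay$ for each pair. After $N$ passes it returns a point. Its queries and its output are arbitrary measurable functions of the information received and of an independent random seed.

---
**Algorithm 1** Relaxation over an expanding subspace

**Input:** integers $q\ge0$ and $K\ge1$.

1. Draw a standard Gaussian matrix $\Omega\in\mathbb R^{m\times q}$. Let $E_0$ be the range of $A\Omega$.
2. For $k=0,\dots,K-1$, choose $x^k\in\arg\min_{x\in E_k}f(x)$ and set $E_{k+1}=E_k+\operatorname{span}\{\nabla f(x^k)\}$.

**Output:** the point $\hat x$ among the $x^k$ with the smallest gradient norm.

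---

The method stores the product of $A^T$ with a spanning set of $E_k$. Step 1 takes $2\lceil q/p\rceil$ passes. Each iteration takes one pass for $\nabla f(x^k)$ and, except for the last, one for $A^T\nabla f(x^k)$.

**Theorem 1.** *Let $N\ge4$ and let the problem belong to $\mathcal P(L,\Delta,\sigma)$. With $q=p\lfloor N/4\rfloor$ and $K=\lceil N/4\rceil$, Algorithm 1 makes at most $N$ passes, and with probability at least $9/10$*
$$\|\nabla f(\hat x)\|^2\le C\,\frac{L\Delta}N\min\Big\{\sigma,\frac1{pN}\Big\}.$$
*For $p=1$, the same bound holds deterministically with $q=0$, $K=\lceil N/2\rceil$ and $C=8$.*

*Proof.* In both cases $2\lceil q/p\rceil+2K-1\le N$. We may assume that no gradient vanishes. Since $\nabla f(x^k)\perp E_k$, the normalized gradients $v_k$ are orthonormal and orthogonal to $E_0$. Put $s_k=\langle Sv_k,v_k\rangle$. This number is positive, because $f$ is not constant along $v_k$. The derivative of $f$ along $v_k$ is $Ls_k$-Lipschitz, so
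$$f(x^{k+1})\le f(x^k)-\frac{\|\nabla f(x^k)\|^2}{2Ls_k},$$
where $x^K$ denotes a minimizer over $E_K$. Summing and using the Cauchy–Schwarz inequality, we obtain
$$\|\nabla f(\hat x)\|^2\le\frac{2L\Delta}{K^2}\sum_{k<K}s_k.\tag{3}$$
The sum is at most $\min\{\sigma K,\operatorname{tr}S\}$, which gives the deterministic statement.

Let $B=A/\sqrt m$ have singular values $\tau_1\ge\tau_2\ge\dots$, and let $\Pi$ be the projector onto $E_0$. By [13, Theorem 10.6], if $q=k+l\le\min\{m,n\}$ with $k,l\ge2$, then
$$\mathbb E\|(I-\Pi)B\|\le\Big(1+\sqrt{\tfrac k{l-1}}\Big)\tau_{k+1}+\frac{e\sqrt q}{l}\Big(\sum_{j>k}\tau_j^2\Big)^{1/2}.$$
Take $k=\lfloor q/2\rfloor$. Since $\sum\tau_j^2\le1$, the expectation is at most $C/\sqrt q$. This bound is trivial if $q<4$ or $q>\min\{m,n\}$. By Markov's inequality, with probability at least $9/10$ every $s_k$ is at most $\min\{\sigma,C/q\}$. It remains to use (3) and $q\ge pN/8$. ∎

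## 3. A hard objective

Fix $N,p\ge1$ and a sufficiently large absolute integer constant $\rho_0$. Put
$$H=\lceil\log_2N\rceil+1,\qquad\rho=\max\{\rho_0,\lceil\log_2(4pN)\rceil\},\qquad T=2^\rho,\qquad d=\rho^2T.$$
Then $2N\le2^H\le4N$ and $4pN\le T=O(pN)$. We write $\tilde O(X)$ for a quantity bounded by $C\rho^CX$. A quantity is *negligible* if it is $O(T^{-k})$ for every fixed $k$. Asymptotic statements refer to $\rho\to\infty$ and are uniform in $N$ and $p$.

Let us first describe the idea. The objective has a scalar variable $t$, which we call time. It decreases in $t$ at unit speed while the other variables stay in certain Gaussian wells, and otherwise it increases. Each well attracts the variables towards the hidden centre of the next one. The total depth of the wells must be about $2t$, but Section 4 can handle only a few open wells at a time. Moreover, a well of depth $D$ and bounded curvature needs width $\sqrt D$. We therefore pass the accumulated depth along a binary tree to wider and wider wells.

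### 3.1. Schedule of the wells

Define finite sequences by
$$\Sigma_0=(0),\qquad\Sigma_h=(h,\Sigma_{h-1},\Sigma_{h-1},h).$$
The positions $j=1,\dots,J$ of $\Sigma_H$ are called *keys*. Here $J=3\cdot2^H-2\ge N+3$. The entry $h_j$ at position $j$ is the *height* of the key, and $w_j=2^{h_j/2}$ is its *width*. Each copy of $\Sigma_h$ in the recursion is a *block* of height $h$.

The last key of a block of positive height is the *heir* of three keys: the first key of that block and the last keys of its two sub-blocks. Every key $j<J$ has exactly one heir $\pi(j)>j$. Set $\pi(J)=J+1$.

We say that a key $j$ *uses* a key $k$ if $|k-j|\le1$ or $\pi(k)=j$. In this case $|h_j-h_k|\le1$. A key uses at most six keys, and $k$ can be used only by $k-1$, $k$, $k+1$ and $\pi(k)$.

Put $w_s=2^{H/2}$ for $s\in\{-1,0,J+1,J+2\}$. Let $I_{-1},\dots,I_{J+2}$ be adjacent intervals of lengths $|I_s|=\rho^5w_s$, with $I_0$ starting at $0$. The intervals of a block of height $h$ have total length
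$$\rho^52^h\Big(1+2\sum_{k=1}^h2^{-k/2}\Big)\in[\rho^52^h,\,6\rho^52^h].$$

Let $\chi(s)=(1+e^{1/s-1/(1-s)})^{-1}$ on $(0,1)$, extended by $0$ to the left and by $1$ to the right. Then $\chi(1-s)=1-\chi(s)$ and
$$0\le\chi'\le2\rho^2\chi(1-\chi)+C/T,\qquad|\chi^{(k)}|\le(Ck^2)^k\quad(k\ge1).\tag{4}$$
The first bound follows from $\chi'=\chi(1-\chi)(s^{-2}+(1-s)^{-2})$, since this expression is $O(\rho^2e^{-\rho})$ when $\min\{s,1-s\}<1/\rho$. The second is the standard fact that this step function belongs to the Gevrey class of order two. Let $\chi_s$ be the rescaled copy of $\chi$ that rises from $0$ to $1$ on $I_s$.

For $j=1,\dots,J$ define recursively
$$B_j=\sum_{i:\,\pi(i)=j}D_i,\qquad D_j=B_j+|I_{j-1}|+|I_j|.$$
Unrolling the recursion gives a sum over distinct keys of one block of height $h_j$. Hence $D_j=O(\rho^5w_j^2)$. The depth of well $j$ is $\theta_j=\alpha_j+\beta_j$, where
$$\alpha_j(t)=2\int_{-\infty}^t(\chi_{j-1}-\chi_j)+B_j\chi_j(t)-D_j\chi_{\pi(j)}(t),\qquad\beta_j=\rho^4w_j(\chi_{j-2}-\chi_{\pi(j)+1}).$$
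By the symmetry of $\chi$, we have $\alpha_j=D_j(1-\chi_{\pi(j)})$ to the right of $I_j$. Thus $\alpha_j,\beta_j\ge0$ and $\theta_j=\tilde O(w_j^2)$. The support of $\theta_j$ lies in the interval
$$U_j=I_{j-2}\cup\dots\cup I_{\pi(j)+1},\qquad|U_j|=O(\rho^5w_j^2).$$
The transfers to the heirs cancel in the sum over $j$, so
$$\sum_j\alpha_j'=2(\chi_0-\chi_J)-D_J\chi_{J+1}'.\tag{5}$$
Applying (4) on $I_j$ and on $I_{\pi(j)}$, we get $|\alpha_j'|\le C+2\rho^{-3}\alpha_j/w_j$. Since $\beta_j=\rho^4w_j$ wherever $\alpha_j'\ne0$, it follows that
$$|\alpha_j'|\le C\rho^{-3}\theta_j/w_j.\tag{6}$$

### 3.2. Registers and stationary points

The remaining variables are split into *registers* $x_{[r]}\in\mathbb R^d$. Each height has $c_0$ registers of its own, and the successive keys of that height are assigned to them cyclically. Let $r(j)$ be the register of key $j$, and let $w(r)$ be the width corresponding to the height of register $r$. In total, $x\in\mathbb R^{n_0}$ with $n_0=c_0(H+1)d=O(\rho^3T)$.

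For a sufficiently large absolute constant $c_0$, the following properties hold.

* **(R1)** If $U_i\cap U_j\neq\emptyset$, then distinct keys used by $i$ or $j$ have distinct registers.
* **(R2)** Distinct keys with the same register use no common key.

To see this, note that $I_j\subset U_k$ whenever $j$ uses $k$. A violation of either property would therefore give two keys with the same register, of height $h$, whose intervals are at distance $O(\rho^52^h)$. The blocks of height $h$ do not overlap, have length at least $\rho^52^h$, and contain at most two keys of height $h$. So only $O(1)$ keys of height $h$ lie between the two keys. This is impossible for large $c_0$.

Fix vectors $u_1,\dots,u_J\in\mathbb R^d$ with
$$u_1=0,\qquad\|u_j\|\le2\rho.\tag{7}$$
Let $c_{jj}=1$, let $c_{jk}=\rho^{-2}$ if $j$ uses $k\ne j$, and let $c_{jk}=0$ otherwise. Define
$$e_k(x)=\frac{x_{[r(k)]}}{w_k}-u_k,\qquad W_j(x)=\exp\Big(-\frac12\sum_kc_{jk}\|e_k(x)\|^2\Big).$$
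Let $t_+$ be the right end of $I_{J+1}$. Define $b$ by $b(0)=0$ and
$$b'(t)=2\chi_0(t)-1+(t-t_+)_+-(-t)_+.$$
The hard objective is
$$G(t,x)=b(t)+\sum_r\frac{\|x_{[r]}\|^2}{2w(r)}-\sum_{j=1}^J\theta_j(t)W_j(x).\tag{8}$$

**Lemma 1.** *Assume (7). If $\|\nabla G(t,x)\|\le1/2$, then $\|e_J(x)\|<1$.*

*Proof.* Let $k$ be used by some key $i$ with $t\in U_i$. By (R1), the gradient of $G$ in register $r(k)$ equals
$$u_k+\Big(1+\sum_j\frac{c_{jk}\theta_jW_j}{w_k}\Big)e_k.$$
All terms of the sum are non-negative. Hence
$$\|e_k\|\le3\rho,\qquad c_{jk}\theta_jW_j\|e_k\|\le3\rho w_k\quad\text{for all }j.\tag{9}$$
If $k=1$, we also get $\|e_1\|\le1/2$.

Put $o_j=1$ if $\|e_j\|<1$, and $o_j=0$ otherwise. We claim that every key with $\theta_j(t)\ge\rho^4w_j$ has two properties:
$$|W_j-o_j|\le C\rho w_j/\theta_j;\qquad o_j=1\ \Rightarrow\ o_k=1\text{ for all }k\text{ used by }j.\tag{10}$$
If $o_j=0$, this follows from (9) with $k=j$. If $o_j=1$, the first bound in (9) gives $W_j\ge c$. The second then gives $c_{jk}\|e_k\|\le C\rho w_j/\theta_j$ for every $k$ used by $j$. In particular, $\|e_k\|\le C/\rho<1$, and
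$$1-W_j\le\sum_kc_{jk}\|e_k\|^2\le C\rho w_j/\theta_j.$$
This proves (10).

At most four of the derivatives $\beta_j'(t)$ are non-zero, and each is $O(1/\rho)$. For $t\in I_s$, the derivative $\alpha_j'(t)$ can be non-zero only if $j\in\{s,s+1\}$ or $\pi(j)=s$. There are at most five such keys, and each satisfies $\theta_j(t)\ge\rho^4w_j$. By (6) and (10),
$$\partial_tG=Q+O(1/\rho),\qquad Q:=b'-\sum_j\alpha_j'o_j.$$
We consider four cases.

1. If $t\notin[0,t_+]$, all $\alpha_j'$ vanish and $|Q|\ge1$.
2. If $t\in I_0$, then $o_1=1$ and $\alpha_1'=2\chi_0$. So $Q=-1$.
3. If $t\in I_s$ with $1\le s<J$, the keys $s$ and $s+1$ use each other, so $o_s=o_{s+1}$. If both equal $1$, then $o_j=1$ whenever $\pi(j)=s$, and $Q=-1$ by (5). If both equal $0$, only keys with $\pi(j)=s$ contribute. For them $\alpha_j'\le0$, so $Q\ge1$.
4. If $t\in I_J\cup I_{J+1}$ and $o_J=0$, then $Q\ge1$ for the same reason.

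Each case contradicts $|\partial_tG|\le1/2$. Hence $o_J=1$. ∎

## 4. Representation by a generalized linear model

Throughout this section we assume (7). Write
$$W_j(x)=\exp\big(-\tfrac12\|M_jx-\zeta_j\|^2\big).$$
Here $M_j$ is diagonal. On the register of each key $k$ used by $j$, it equals $(\sqrt{c_{jk}}/w_k)I$, and $\zeta_j$ equals $\sqrt{c_{jk}}\,u_k$. Both vanish on the other registers. Thus $\|w_jM_j\|\le1$ and $\|\zeta_j\|\le3\rho$.

Keys with the same pair $(r(j),M_j)$ form a *group*. There are $\tilde O(1)$ groups, and they do not depend on the vectors $u_j$. The keys of a group have a common width, and by (R1) their intervals $U_j$ are disjoint.

### 4.1. Construction of the losses

A loss depends on a single linear form, which has to carry both the time and the position in the well. We separate the two by a wavelet transform. This dilates the wells slightly, and the following kernel cancels the effect of the dilation.

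Let $P_0,P_1,\dots$ be the orthonormal Jacobi polynomials for the weight $(1-s^2)^3$ on $[-1,1]$. Put
$$\nu_0(s)=(1-s^2)_+^3\sum_{k=0}^\rho P_k(0)P_k(s),\qquad\nu(\lambda)=\rho^2\nu_0\big(\rho^2(\lambda-1)\big).$$
Then $\nu$ is supported in $|\lambda-1|\le\rho^{-2}$, and $\int\nu R=R(1)$ for every polynomial $R$ of degree at most $\rho$. The maxima of $|P_k|$, $|P_k'|$ and $|P_k''|$ on $[-1,1]$ grow polynomially in $k$. Hence $\nu$ is twice continuously differentiable, with $C^2$-norm $\tilde O(1)$.

**Lemma 2.** *The function $\int\nu(\lambda)W_j(\lambda x)\,d\lambda-W_j(x)$ and its gradient are negligible, uniformly in $x$ and $j$.*

*Proof.* The map $\lambda\mapsto W_j(\lambda x)$ extends to an entire function. Let $\lambda=\lambda_1+\mathrm i\lambda_2$ with $|\lambda-1|\le1/\rho$. Put $y=M_jx$ and $\tau=\|\lambda_1y-\zeta_j\|$. Then $\|y\|\le2(\tau+3\rho)$, so $\lambda_2^2\|y\|^2\le\tau^2/2+72$. The modulus of the extension is
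$$\exp\big(-\tfrac12\tau^2+\tfrac12\lambda_2^2\|y\|^2\big)\le Ce^{-\tau^2/4},$$
and its gradient in $x$ has norm at most $C(1+\tau)e^{-\tau^2/4}$. Both are bounded by an absolute constant. By Cauchy's estimates, on the support of $\nu$ the function and its gradient differ from their Taylor polynomials of degree $\rho$ at $\lambda=1$ by $O(\rho^{-\rho})$. Integration against $\nu$ completes the proof. ∎

Define $\psi$ by $\hat\psi(\lambda)=\lambda\nu(\lambda)$. Two integrations by parts give $|\psi^{(k)}(s)|\le\tilde O(1)/(1+s^2)$ for $k=0,1,2$. Fix a group $g$ with width $w$ and matrix $M$. For $j\in g$ and $\omega>0$ put
$$\Psi_{j,\omega}(v)=\int\theta_j\Big(\frac{v-ws}\omega\Big)\psi(s)\,ds=\frac1{2\pi}\int\hat\theta_j(\xi)\,\hat\psi\Big(\frac{w\xi}\omega\Big)e^{\mathrm i\xi v/\omega}\,d\xi.$$
Derivatives in $v$ can be moved onto $\psi$. Moreover, $\sum_{j\in g}\theta_j=\tilde O(w^2)$, because the supports are disjoint. Therefore, uniformly in $v$ and $\omega$,
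$$\sum_{j\in g}|\Psi_{j,\omega}^{(k)}(v)|=\tilde O(w^{2-k}),\qquad k=0,1,2.\tag{11}$$
So one loss of curvature $\tilde O(1)$ can serve all the wells of a group.

A *sample* of group $g$ is generated as follows. Draw $z\sim\mathcal N(0,I_{n_0})$, and independently draw $\omega$ with density $1/(\rho^2\omega)$ on $[e^{-\rho^2},1]$. Given real *labels* $\ell_j$, $j\in g$, the data vector and the loss are
$$a=(\omega,\,wMz),\qquad\varphi(v)=-2\rho^2\operatorname{Re}\sum_{j\in g}e^{-\mathrm i\ell_j}\Psi_{j,\omega}(v).\tag{12}$$

**Lemma 3.** *For the labels $\ell_j=\langle z,\zeta_j\rangle$, the gradient of*
$$\mathbb E\,\varphi(\langle a,(t,x)\rangle)+\sum_{j\in g}\theta_j(t)W_j(x)$$
*is negligible, uniformly in $(t,x)$.*

*Proof.* We have $\mathbb E\,e^{\mathrm i\langle z,\lambda Mx-\zeta_j\rangle}=W_j(\lambda x)$. Use the Fourier form of $\Psi_{j,\omega}$, in which only $\xi>0$ contributes, and substitute $\lambda=w\xi/\omega$ in the integral over $\omega$. This gives
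$$\mathbb E\,\varphi(\langle a,(t,x)\rangle)=-\sum_{j\in g}\frac1\pi\operatorname{Re}\int_0^\infty\hat\theta_j(\xi)e^{\mathrm i\xi t}\,W_{j,\xi}(x)\,d\xi,$$
where
$$W_{j,\xi}(x)=\int_{w\xi}^{w\xi e^{\rho^2}}\nu(\lambda)W_j(\lambda x)\,d\lambda.$$
If $W_{j,\xi}$ is replaced by $W_j$, the right-hand side becomes exactly $-\sum_{j\in g}\theta_jW_j$.

For all $\xi$, the difference $W_{j,\xi}-W_j$ has $C^1$-norm $\tilde O(1)$. For $2e^{-\rho^2}\le w\xi\le1/2$, this norm is negligible by Lemma 2. Since $|\hat\theta_j|=\tilde O(T^2)$, this range contributes a negligible error to the gradient. So does the range $w\xi<2e^{-\rho^2}$, which has negligible length.

For $w\xi>1/2$, integrate by parts $\rho$ times and use (4). All steps $\chi_s$ occurring in $\theta_j$ have $|I_s|\ge\rho^5w/2$, so
$$|\hat\theta_j(\xi)|\le T^C\Big(\frac{C}{\rho^3w\xi}\Big)^{\rho}.$$
Hence $\int_{w\xi>1/2}(1+\xi)|\hat\theta_j(\xi)|\,d\xi$ is negligible. There are at most $3T$ keys, so the total error is negligible too. ∎

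### 4.2. Finite samples

For a real number $s$, let $[s]$ be its residue in $[0,2\pi)$, rounded down to a multiple of $2\pi/T^2$. For vectors we apply this operation to each coordinate.

Let $m_0=n_0T^8\le T^{10}$. For each group, draw $m_0$ independent samples (12) with the rounded labels $\ell_j=[\langle z,\zeta_j\rangle]$. Let $Z_g\in\mathbb R^{n_0\times m_0}$ be the matrix of the vectors $z$ of group $g$.

We add two deterministic groups of $m_0$ samples each. In the first, all data vectors are $(1,0)$ and all losses are $b$. The second has $T^8$ samples for each coordinate of $x$. Their data vector is $\sqrt{n_0}$ times the corresponding coordinate vector, and their loss is $v^2/(2w(r))$, where $r$ is the register of that coordinate. The averages over these two groups are the first two terms of (8).

Let $\tilde G$ be the sum of all group averages. After multiplying every loss by the number of groups, we can write $\tilde G$ in the form (1), with $n=n_0+1$ and $m=\tilde O(m_0)$.

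**Lemma 4.** *The losses of $\tilde G$ have $\tilde O(1)$-Lipschitz derivatives, its sublevel sets are bounded, and $\tilde G(0)-\min\tilde G=\tilde O(N)$. For any vectors $u_j$ satisfying (7), with probability $1-o(1)$ the following also hold:*

1. *all data vectors have squared norm $\tilde O(T)$, and $S\preceq20I$;*
2. *every point with $\|\nabla\tilde G(t,x)\|\le1/4$ satisfies $\|e_J(x)\|<1$.*

*Proof.* By (11) and $w^2\le4N$, the random losses are bounded by $\tilde O(N)$ and have second derivatives $\tilde O(1)$. The sum of the first two terms of (8) has bounded sublevel sets, vanishes at $0$, and is at least $-|I_0|$. This proves the first sentence.

By the standard Gaussian tail bounds, with probability $1-o(1)$ all samples satisfy $\|z\|^2\le2n_0$ and all groups satisfy $\|Z_g\|\le3\sqrt{m_0}$. This gives statement 1. On this event, each random term $\varphi(\langle a,\cdot\rangle)$ has a gradient that is bounded by $\tilde O(T)$ and is $\tilde O(T)$-Lipschitz.

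Outside the ball of radius $T^2$, the first two terms of (8) have gradient of norm at least $cT^{3/2}$. So $\|\nabla\tilde G\|>1/4$ there.

We now show that $\|\nabla\tilde G-\nabla G\|=o(1)$ on the ball. By (11), rounding the labels changes $\nabla\tilde G$ by $\tilde O(1/T)$, so we may use exact labels. At a fixed point, each coordinate of a sample gradient is bounded by $\tilde O(\sqrt T)$ times the absolute value of the corresponding coordinate of $a$. It is thus sub-Gaussian with parameter at most $T$. Its group average deviates from its mean by more than $T^{-2}$ with probability at most $2\exp(-cm_0T^{-6})$.

Take a union bound over the groups, the coordinates and a $T^{-2}$-net of the ball with at most $(3T^4)^{n}$ points. The total failure probability is $o(1)$. The mean gradients are also $\tilde O(T)$-Lipschitz, so the deviation is $o(1)$ on the whole ball. Lemma 3 now gives the required estimate, and Lemma 1 gives statement 2. ∎

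## 5. Lower bound for randomized methods

From now on $u_1=0$, while $u_2,\dots,u_J$ are drawn from $\mathcal N(0,\rho^2d^{-1}I_d)$, independently of each other and of all $z$ and $\omega$. Condition (7) holds with probability $1-o(1)$. The data matrix does not depend on the $u_j$. They enter the problem only through the label vectors
$$\boldsymbol\ell_j=[Z_g^T\zeta_j],\qquad j\in g.$$
Each label vector has $T^{2m_0}$ possible values. The next lemma limits how far its distribution can concentrate after a few linear measurements.

**Lemma 5.** *Let $V\subset\mathbb R^{m_0}$ be a subspace of dimension at most $T$, and let $\Pi$ be the projector onto $V^\perp$. Let $v\sim\mathcal N(\mu,s^2\Pi)$, with any $\mu$ and $\rho/2\le s\le3\rho$. Then every value of $[v]$ has probability at most $T^{CT}\,T^{-2m_0}$.*

*Proof.* Let $v'\sim\mathcal N(0,s^2(I-\Pi))$ be independent of $v$, and put $\delta=\pi/(T^2m_0)$. Considering the coordinates of $v'$ in an orthonormal basis of $V$, we get
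$$\mathbb P(\|v'\|\le\delta)\ge\Big(\frac{c\delta}{s\sqrt T}\Big)^T\ge T^{-CT}.$$
The coordinates of $v+v'$ are independent Gaussian variables of variance $s^2$. Modulo $2\pi$, each has density at most
$$\frac1{2\pi}\Big(1+2\sum_{l\ge1}e^{-l^2s^2/2}\Big)\le\frac{1+1/m_0}{2\pi}.$$
If $[v]=\boldsymbol\ell$ and $\|v'\|\le\delta$, then each coordinate of $v+v'$ lies in a prescribed arc of length $2\pi T^{-2}(1+1/m_0)$. Therefore
$$\mathbb P([v]=\boldsymbol\ell)\,\mathbb P(\|v'\|\le\delta)\le T^{-2m_0}(1+1/m_0)^{2m_0}\le e^2T^{-2m_0}.\qquad∎$$

**Lemma 6.** *Let a method make $N$ passes on $\tilde G$ and return $(\hat t,\hat x)$. Then $\mathbb P(\|e_J(\hat x)\|<1)=o(1)$, uniformly over the methods.*

*Proof.* Fix the seed and all the numbers $\omega$. The losses are then determined by the label vectors. We give the method these vectors and a stronger oracle. For a query $((t,x),y)$, it returns $Z_g^T(wMx)$ and $Z_gy_g$ separately for every random group $g$, where $y_g$ is the part of $y$ indexed by that group. The original answers can be computed from these.

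Let $X_k\subset\mathbb R^d$ be the span of all registers of all vectors $x$ submitted in the first $k$ passes. Put $X_0=\{0\}$, and let $X_{N+1}$ also include the registers of $\hat x$. Define
$$Y_{k,j}=X_k+\operatorname{span}\{u_i:i\ne j\}.$$
Then $\dim Y_{k,j}=O(\rho T)\le d/2$. We say that key $j$ is *exposed at step $k$* if $\operatorname{dist}(u_j,Y_{k,j})\le\rho/2$. If $j\ge2$ and $u_j$ is independent of $Y_{k,j}$, this has probability at most $e^{-cd}$, by the lower tail bound for the chi-squared distribution.

Let $\mathcal E_k$ be the event that (7) holds and no key $j\ge k+2$ is exposed at step $k$. We have $\mathbb P(\mathcal E_0)=1-o(1)$. Fix $1\le k\le N+1$ and $j\ge k+2$, and let
$$\mathcal B=\mathcal E_{k-1}\cap\{j\text{ is exposed at step }k\}.$$
Our goal is to prove that
$$\mathbb P(\mathcal B)\le T^{CT}e^{-cd}.\tag{13}$$

Let $\mathcal J$ be the set of keys that use $j$. It has at most four elements. By (R2) they lie in distinct groups, and each is at least $j-1\ge k+1$. So on $\mathcal E_{k-1}$ none of them is exposed at step $k-1$.

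Let $\mathbb P_0$ describe the experiment in which the label vectors $\boldsymbol\ell_i$, $i\in\mathcal J$, are replaced by independent uniform ones. In this experiment nothing given to the method depends on $u_j$. Hence $\mathbb P_0(\mathcal B)\le e^{-cd}$. The density of $\mathbb P$ with respect to $\mathbb P_0$ is
$$\Lambda=\prod_{i\in\mathcal J}T^{2m_0}\,\mathbf 1\big\{[Z_{g(i)}^T\zeta_i]=\boldsymbol\ell_i\big\},$$
where $g(i)$ is the group of $i$.

Let $\mathcal F$ be the sigma-field generated by all the $u_i$, the labels $\boldsymbol\ell_i$ for $i\in\mathcal J$, the exact vectors $Z_{g(i)}^T\zeta_i$ for $i\notin\mathcal J$, and the answers in the first $k-1$ passes. These data determine $X_k$, so $\mathcal B\in\mathcal F$.

Under $\mathbb P_0$, the $u_i$ and the replaced labels are independent of the matrices $Z_g$. The remaining data are linear measurements of individual matrices, each chosen as a function of earlier data. Orthogonal components of a standard Gaussian vector are independent. By induction over the measurements, given $\mathcal F$ the matrices therefore have the law
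$$Z_g=\bar Z_g+\Pi_g'Z_g'\Pi_g.$$
Here $\bar Z_g$ is $\mathcal F$-measurable, and the $Z_g'$ are independent standard Gaussian matrices. The matrix $\Pi_g$ projects onto the orthogonal complement of the vectors $y_g$ from the first $k-1$ passes. There are at most $pN\le T$ of these. The matrix $\Pi_g'$ projects onto the orthogonal complement of the vectors $wMx$ from these passes and the vectors $\zeta_{i'}$, $i'\in g\setminus\mathcal J$.

Let $i\in\mathcal J$ and $g=g(i)$. Given $\mathcal F$, the vector $Z_g^T\zeta_i$ is Gaussian with covariance $s^2\Pi_g$, where $s=\|\Pi_g'\zeta_i\|$. To bound $s$ from below, consider only the register $r(i)$. There $\zeta_i$ equals $u_i$, every other $\zeta_{i'}$ of the group equals $u_{i'}$, and every submitted vector $wMx$ has its component in $X_{k-1}$. Consequently, on $\mathcal B$,
$$\rho/2<\operatorname{dist}(u_i,Y_{k-1,i})\le s\le3\rho.$$
The groups of the keys in $\mathcal J$ are distinct, so the factors of $\Lambda$ are conditionally independent. Lemma 5 gives $\mathbb E_0[\Lambda\mid\mathcal F]\le T^{CT}$ on $\mathcal B$. Thus
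$$\mathbb P(\mathcal B)=\mathbb E_0\big[\mathbf 1_{\mathcal B}\,\mathbb E_0[\Lambda\mid\mathcal F]\big]\le T^{CT}\,\mathbb P_0(\mathcal B),$$
which proves (13).

The right-hand side of (13) is at most $\exp(C\rho T-c\rho^2T)$. Summing over the $O(T^2)$ pairs $(k,j)$, we obtain $\mathbb P(\mathcal E_{N+1})=1-o(1)$. Since $J\ge N+3$, on this event
$$\|e_J(\hat x)\|\ge\operatorname{dist}(u_J,X_{N+1})>\rho/2>1.\qquad∎$$

We can now prove the main result.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $L,\Delta>0$, $\sigma\in(0,1]$ and $N,p\ge1$. There is a probability distribution on problems in $\mathcal P(L,\Delta,\sigma)$, with $n\le CpN\log^3(2pN)$ and $m\le C(pN)^C$, such that the output $\hat x$ of every randomized method making $N$ passes, with $p$ pairs of products per pass, satisfies*
$$\|\nabla f(\hat x)\|^2\ge\frac{c}{\log^C(2pN)}\cdot\frac{L\Delta}N\min\Big\{\sigma,\frac1{pN}\Big\}$$
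*with probability at least $9/10$. In particular, for every method there is a fixed problem on which this holds with probability at least $9/10$ over the seed.*

*Proof.* Let $L_0=\tilde O(1)$, $\Delta_0=\tilde O(N)$ and $R_0^2=\tilde O(pN)$ be the deterministic bounds of Lemma 4 on the Lipschitz constants, the gap and the squared norms of the data. Put
$$\kappa^2=\min\Big\{\frac\sigma{20},\frac1{R_0^2}\Big\},\qquad\gamma^2=\frac{L\Delta_0}{L_0\Delta}.$$
Multiply all data vectors by $\kappa$, and replace each loss $\varphi(v)$ by $(\Delta/\Delta_0)\varphi(\gamma v)$. The new objective is $f(\cdot)=(\Delta/\Delta_0)\,\tilde G(\gamma\kappa\,\cdot)$. It belongs to $\mathcal P(L,\Delta,\sigma)$ whenever (7) and the conclusions of Lemma 4 hold. This event has probability $1-o(1)$.

A method for $f$, extended arbitrarily to inputs outside the class, gives a method for $\tilde G$ with the same passes. By Lemmas 4 and 6, with probability $1-o(1)$ the gradient of $\tilde G$ at its output has norm greater than $1/4$. Then
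$$\|\nabla f(\hat x)\|^2\ge\frac{\Delta^2\gamma^2\kappa^2}{16\Delta_0^2}=\frac{L\Delta\kappa^2}{16L_0\Delta_0}.$$
Since $\rho=O(\log(2pN))$, this is the stated bound.

Finally, condition the distribution on (7) and the conclusions of Lemma 4. This event does not depend on the method, and conditioning on it changes probabilities by $o(1)$. Choose $\rho_0$ so that the total error is below $1/10$. The last assertion follows by averaging over the problems. ∎

### 5.1. Application to methods with small-dimensional relaxation

One pass determines $f$ on any affine subspace of dimension less than $p$, and two passes give the gradient at any point. So Theorem 2 covers all methods that combine gradients with exact global minimization over such subspaces, however the subspaces are chosen.

On $\mathcal P(L,\Delta,\sigma)$ the gradient of $f$ is $L\sigma$-Lipschitz. In the Euclidean set-up, an iteration of AGMsDR takes two passes with $p=1$, provided the products of $A^T$ with its current points are stored. Hence [1, Theorem 2] gives the bound $O(L\Delta\sigma/N)$. By Theorem 2, this is optimal up to logarithms when $\sigma pN\le1$. When $\sigma pN>1$, Algorithm 1 improves it by a factor of order $\sigma pN$, and any further improvement is at most polylogarithmic.

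**Remark 1.** Take $\sigma=p=1$ and $\varepsilon^2\le L\Delta$. Theorems 1 and 2 show that the randomized complexity of finding a point with $\|\nabla f\|\le\varepsilon$ is $\sqrt{L\Delta}/\varepsilon$ products, up to logarithmic factors. The upper bound is attained by a deterministic method.

**Remark 2.** The dimension in Theorem 2 is optimal up to logarithms. If $n\le pN$, a method can read the whole matrix and return an exact minimizer.

**Remark 3.** Both theorems count only products, and the auxiliary problems in Algorithm 1 may be expensive. The lower bound concerns the whole class of smooth losses. It does not determine the complexity for one fixed loss, such as the sigmoid. We also leave open whether the logarithmic gap can be closed.

## References

1. Yu. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky, *Primal-dual accelerated gradient methods with small-dimensional relaxation oracle*, arXiv:1809.05895.
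2. G. Narkiss and M. Zibulevsky, *Sequential subspace optimization method for large-scale unconstrained problems*, Technical report, Technion, 2005.
3. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. 184 (2020).
4. A. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity 8 (1992).
5. Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program. 185 (2021).
6. G. Kornowski and O. Shamir, *The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria*, COLT, 2025.
7. I. Karmarkar, L. O'Carroll and A. Sidford, *Solving zero-sum games with fewer matrix-vector products*, arXiv:2509.04426.
8. Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang, *Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization*, arXiv:2312.03218.
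9. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.
10. M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC, 2018.
11. Y. Peng, Z. Tang and W. Jia, *Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace*, arXiv:2610.27550.
12. R. Cosson, A. Jadbabaie, A. Makur, A. Reisizadeh and D. Shah, *Gradient descent for low-rank functions*, preprint, 2022.
13. N. Halko, P.-G. Martinsson and J. A. Tropp, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev. 53 (2011).
14. B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, arXiv:1605.08003.
15. W. Ou, A. Paudice and X. Wang, *Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization*, arXiv:2612.42959.
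16. C. H. Bennett, *Time/space trade-offs for reversible computation*, SIAM J. Comput. 18 (1989).
17. A. Rahimi and B. Recht, *Random features for large-scale kernel machines*, NIPS, 2007.
18. E. J. Candès, *Harmonic analysis of neural networks*, Appl. Comput. Harmon. Anal. 6 (1999).
19. J. Bruna, O. Regev, M. J. Song and Y. Tang, *Continuous LWE*, STOC, 2021.
20. M. Bayati and A. Montanari, *The dynamics of message passing on dense graphs, with applications to compressed sensing*, IEEE Trans. Inform. Theory 57 (2011).
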